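# RidgeTR: A Hessian-based Follow-the-Ridge Algorithm and the Threshold for Condition-Free Nonconvex–Strongly-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HessianFR algorithm of Gao, Liu, Ng and Zhou uses a Newton step to remove the conditioning of the follower's problem from its local convergence rate. We determine when Hessians can remove it globally. Consider an unconstrained game whose payoff $f$ has a $\rho$-Lipschitz Hessian, is $\mu$-strongly concave for the follower, and has initial gap $\Delta$. The goal is $\|\nabla f\|\le\epsilon$. If $\mu\ge8\sqrt{\rho\epsilon}$, a trust-region form of HessianFR finds an approximate local minimax point in $O(\Delta\sqrt\rho\,\epsilon^{-3/2})$ second-order oracle calls. This bound contains no condition number and is optimal. The threshold is sharp up to a constant: when $K=\rho\epsilon/\mu^2$ is large, every deterministic second-order method needs $\Omega(K^{1/7})$ times as many calls. If the gradient is also Lipschitz, a factor $\tilde O(K^{5/14})$ suffices for $\|\nabla f\|\le\epsilon$. This gives the rate $\tilde O(\epsilon^{-13/7})$ for unconstrained nonconvex–concave games with bounded best responses.

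## 1. Introduction

Generative adversarial networks, adversarial training and robust learning all lead to differentiable sequential games
$$\min_{x\in\mathbb R^{d_1}}\ \max_{y\in\mathbb R^{d_2}} f(x,y),$$
in which the leader $x$ moves first and the follower $y$ responds. The natural local solutions are the local minimax points of Jin et al. [10]. They lie on the *ridge*, the set where the follower is locally optimal.

Follow-the-Ridge (FR) [19] corrects the follower so that the iterates move parallel to the ridge. Its local rate deteriorates when the follower's Hessian $H_{yy}$ is ill-conditioned. GDN [21] and HessianFR [9] repair this with a Newton step for the follower. Their guarantees hold near a solution, and Gao et al. [9] observe that the full Newton step needs careful pretraining. This leaves open whether Hessians remove the follower's conditioning from the whole computation or only from its last stage.

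Existing global bounds do depend on the conditioning. Suppose $f$ is $\mu$-strongly concave in $y$ with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. Cubic Newton methods [6, 13] work on the value function $\Phi(x)=\max_y f(x,y)$, and Luo et al. [13] use $O(\kappa^{3/2}\epsilon^{-3/2})$ Hessians. Zhou et al. [23] reduce the factor to $\kappa^{3/4}$ and show that this is optimal for deterministic methods seeking $\|\nabla\Phi\|\le\epsilon$; see also [20]. For a merely concave follower on a bounded domain, first-order methods reach stationarity of $f$ in $\tilde O(\epsilon^{-5/2})$ steps [12, 16]. The preprint [24] obtains the tight second-order rate $\epsilon^{-18/7}$ for its formulation of the nonconvex–concave problem, which differs from ours.

In this paper we measure progress by the joint gradient $\|\nabla f\|$, as the synthetic GAN experiments of [9] do. We assume that the game is unconstrained and that the Hessian is $\rho$-Lipschitz. With $\Delta$ the initial gap, put
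$$N_0=\Delta\sqrt\rho\,\epsilon^{-3/2},\qquad K=\max\{1,\rho\epsilon/\mu^2\}.\tag{1.1}$$
The quantity $N_0$ is the second-order complexity of nonconvex *minimization* [4, 15]. Our contributions are as follows.

- We propose RidgeTR, a trust-region form of HessianFR. If $\mu\ge8\sqrt{\rho\epsilon}$, it finds an $\epsilon$-local minimax point from any start in $O(1+N_0)$ oracle calls, which is optimal. Neither $L$ nor $\mu$ appears in this bound or in the mini-batch sizes. If $f$ is nonconcave but suitably bounded, the method finds either such a point or a place where the ridge degenerates.
- For every $\mu>0$ and Lipschitz gradient, a preconditioned variant reaches $\|\nabla f\|\le\epsilon$ in $\tilde O((1+N_0)K^{5/14})$ calls. For a concave follower with bounded best responses, this gives $\tilde O(\epsilon^{-13/7})$. We know of no earlier exponent below $2$ for that class.
- For large $K$ and $N_0$, every deterministic second-order method needs $\Omega(N_0K^{1/7})$ calls. So, for such methods, strongly concave games are as easy as minimization precisely when $\mu=\Omega(\sqrt{\rho\epsilon})$.

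The exponents $1/7$ and $5/14$ do not match. We determine the threshold, but not the exact growth beyond it.

## 2. Preliminaries

**Notation.** We write $z=(x,y)$ and $H=\nabla^2f$, with blocks $H_{xx},H_{xy},H_{yx},H_{yy}$. Norms are Euclidean or spectral, and $\|s\|_Q^2=s^\top Qs$. The follower's subspace is $\mathcal V=\{0\}\times\mathbb R^{d_2}$. An *oracle call* returns $f$, $\nabla f$ and $H$ at one point. We count oracle calls and assume that subproblems on explicit Taylor models are solved exactly. Constants in $O(\cdot)$ in the formal statements are absolute.

Throughout, $\|H(z)-H(z')\|\le\rho\|z-z'\|$. Hence, for a step $s$, the quadratic Taylor model has error at most $\rho\|s\|^3/6$ in value and $\rho\|s\|^2/2$ in gradient. For $\Phi(x)=\sup_yf(x,y)$ and a starting point $z_0$, the initial gap is
$$\Delta=[\Phi(x_0)-f(z_0)]+[\Phi(x_0)-\inf\Phi].$$

### 2.1 Why the Joint Gradient

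A critical point is a *strict local minimax point* [10] if
$$H_{yy}\prec0,\qquad H_{xx}-H_{xy}H_{yy}^{-1}H_{yx}\succ0.\tag{2.1}$$
We relax this at the scales that Nesterov and Polyak [15] use for minimization.

**Definition 2.1.** A point $z$ is *$\epsilon$-stationary* if $\|\nabla f(z)\|\le\epsilon$. It is an *$\epsilon$-local minimax point* if, in addition, the matrix $H(z)+\sqrt{\rho\epsilon}\,I$ satisfies (2.1).

An $\epsilon$-local minimax point becomes an exact strict local minimax point after adding to $f$ a quadratic with gradient at most $\epsilon$ at $z$ and Hessian $\sqrt{\rho\epsilon}\,I$.

The requirement $\|\nabla f\|\le\epsilon$ is weaker than $\|\nabla\Phi\|\le\epsilon$, so our bounds do not conflict with [23]. It is nevertheless enough to start Newton's method in the nondegenerate case.

**Proposition 2.2.** Let $z$ be an $\epsilon$-local minimax point at which all singular values of $H$ are at least $2\sqrt{\rho\epsilon}$. Then Newton's method for $\nabla f=0$ converges quadratically from $z$ to a strict local minimax point.

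*Proof.* By the Kantorovich theorem, the iterates converge quadratically to a critical point $z^*$ with $\|z^*-z\|\le\sqrt{\epsilon/\rho}$. Thus $\|H(z^*)-H(z)\|\le\sqrt{\rho\epsilon}$, which gives $H_{yy}(z^*)\prec0$. All symmetric matrices within $\sqrt{\rho\epsilon}$ of $H(z)$ are nonsingular. So $H(z^*)$ has the inertia of $H(z)+\sqrt{\rho\epsilon}\,I$, with $d_1$ positive eigenvalues. Its Schur complement is therefore positive definite. ∎

### 2.2 Why not HessianFR Itself

HessianFR [9] takes the leader step $u=-\eta_x\nabla_xf$ and sets
$$x^+=x+u,\qquad y^+=y+\eta_{y1}\nabla_yf-\eta_{y2}H_{yy}^{-1}\nabla_yf-H_{yy}^{-1}H_{yx}u.\tag{2.2}$$
There are two obstacles to running it globally.

First, a short leader step can cause a long follower step. A step size for $u$ that is safe in every direction must therefore depend on $\|H_{yy}^{-1}H_{yx}\|$.

Second, the Newton term ignores the sign of $H_{yy}$. For $f=(x^2+y^2)/2$, $0<\eta_x\le1$ and $0\le\eta_{y1}<\eta_{y2}\le1$, iteration (2.2) converges to the origin, where the follower is at a minimum. The sign has to be tested.

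## 3. RidgeTR

We first treat the case in which the follower's curvature exceeds $\sqrt{\rho\epsilon}$, with exact and with sampled derivatives. We then handle arbitrarily small curvature by preconditioning.

### 3.1 Deterministic Algorithm

#### 3.1.1 Motivation

The FR step $(u,-H_{yy}^{-1}H_{yx}u)$ lies in the subspace $\{t:(Ht)_y=0\}$, which is the tangent space when $z$ is on the ridge. We bound the length of this whole step rather than the length of $u$. The Taylor error then involves only $\rho$.

When no such step decreases $f$, the gradient is nearly normal to the ridge. A last short move of the follower cancels the normal part.

We allow inexact derivatives from the outset. Let $r=\frac14\sqrt{\epsilon/\rho}$. At each visited point the algorithm receives a vector $\hat g$ and a symmetric matrix $\hat H$ with
$$\|\hat g-\nabla f\|\le\rho r^2/10,\qquad\|\hat H-H\|\le\rho r/10,\tag{3.1}$$
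and it forms the model $m(s)=\hat g^\top s+\frac12s^\top\hat Hs$.

**Algorithm 1 (RidgeTR).**

*Pretraining.* Let $v$ maximize $m$ over $\{v\in\mathcal V:\|v\|\le r\}$, and set $z\leftarrow z+v$. Repeat until the step just taken had $m(v)<\rho r^3$.

*Main loop.*

1. If $\lambda_{\max}(\hat H_{yy})>-31\rho r$, return $z$ and report a degenerate ridge.
2. Set $n=(0,-\hat H_{yy}^{-1}\hat g_y)$ and $\mathcal T=\{t:(\hat Ht)_y=0\}$. Let $t$ minimize $m$ over $\{t\in\mathcal T:\|t\|\le r\}$, with Lagrange multiplier $\lambda\ge0$.
3. If $m(t)\le-\rho r^3$, set $z\leftarrow z+n+t$ and go to step 1.
4. Otherwise return $z+n+t+(0,-\lambda\hat H_{yy}^{-1}t_y)$.

#### 3.1.2 Relation to other algorithms

Step 3 is (2.2) with $\eta_{y1}=0$, $\eta_{y2}=1$ and a trust-region choice of $u$. The split into normal and tangential steps is that of composite-step methods for equality constraints [7], applied here to $\nabla_yf=0$. Measuring steps along the constraint set is standard in Riemannian trust-region methods [3]. The methods of [6, 13] regularize $u$ alone, and so pay for the Lipschitz constant of $\nabla^2\Phi$.

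#### 3.1.3 Convergence Analysis

The first theorem assumes no convexity or concavity.

**Theorem 3.1 (Global convergence of RidgeTR).** Let $\mathcal R=\{z:\|\nabla_yf(z)\|\le\epsilon\}$, and suppose that
$$\Delta_\epsilon=2\Phi(x_0)-f(z_0)-\inf_{\mathcal R}f$$
is finite. Under (3.1), Algorithm 1 stops after at most $192\Delta_\epsilon\sqrt\rho\,\epsilon^{-3/2}+2$ oracle calls. It returns either an $\epsilon$-local minimax point or a point of $\mathcal R$ with $\lambda_{\max}(H_{yy})>-8\sqrt{\rho\epsilon}$.

*Proof.* Rescale $z$ and $f$ so that $\rho=r=1$. Then $\epsilon=16$ and $\sqrt{\rho\epsilon}=4$. For $\|s\|\le1.2$, Taylor's theorem and (3.1) give
$$|f(z+s)-f(z)-m(s)|\le0.48,\quad\|\nabla f(z+s)-\nabla m(s)\|\le1,\quad\|H(z+s)-\hat H\|\le1.3.\tag{3.2}$$

Let $P$ be the orthogonal projector onto $\mathcal T$. The optimality conditions of the trust-region problem [7] are
$$P(\hat g+\hat Ht)=-\lambda t,\qquad\hat H+\lambda I\succeq0\ \text{on }\mathcal T,\qquad\lambda(1-\|t\|)=0.\tag{3.3}$$
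They imply $m(t)=-\frac12t^\top(\hat H+\lambda I)t-\frac\lambda2\le-\frac\lambda2$. The same facts hold for $-m$ on $\mathcal V$.

*Pretraining.* Each step but the last raises $f(x_0,\cdot)$ by more than $1/3$. So there are at most $3(\Phi(x_0)-f(z_0))+1$ steps. The last step has multiplier less than $2$, so by (3.2) it ends at a point with $\|\nabla_yf\|\le3$.

*Descent.* Suppose $\|\nabla_yf(z)\|\le3$ and step 1 does not stop. Then $\|n\|\le3.1/31=0.1$ and $m(n)=\frac12\hat g^\top n\le0.155$.

By the definition of $\mathcal T$, the subspace $\hat H\mathcal V$ is orthogonal to $\mathcal T$. Hence $m(n+t)=m(n)+m(t)$. Moreover $\nabla_ym(n+t)=0$.

If $m(t)\le-1$, then (3.2) shows that $f$ decreases by at least $1-0.155-0.48>1/3$, and that the new point has $\|\nabla_yf\|\le1$. All iterates of the main loop therefore lie in $\mathcal R$, and there are at most $3(\Phi(x_0)-\inf_{\mathcal R}f)+1$ of them. Since $\rho r^3=\epsilon^{3/2}/(64\sqrt\rho)$ in the original units, the stated count follows.

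*Output.* A stop in step 1 gives $\lambda_{\max}(H_{yy})>-32$, which is the second alternative.

In step 4 we have $m(t)>-1$, so $\lambda<2$. The total step $s$ then has length at most $0.1+1+2/31\le1.2$.

Consider the vector $\nabla m(s)+\lambda t$. Its $y$-part vanishes by construction. It is orthogonal to $\mathcal T$, by (3.3) and $\hat H\mathcal V\perp\mathcal T$. Since $\mathcal T+\mathcal V$ is the whole space, this vector is zero. Thus $\|\nabla f(z+s)\|\le3<\epsilon$.

Finally, let $M=H(z+s)+4I$. By (3.2) and (3.3), $M$ is positive definite on $\mathcal T$, and $M_{yy}\preceq(-31+1.3+4)I\prec0$. The quadratic form of its Schur complement at $u$ equals $\max_v\,(u,v)^\top M(u,v)$. This is positive for $u\ne0$, because $\mathcal T$ contains a vector with $x$-part $u$. ∎

Some second alternative is unavoidable for general payoffs. Local minimax points need not exist [10], and even stationary points can require exponentially many queries in the box-constrained setting [2]. Strong concavity excludes this alternative.

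**Corollary 3.2.** If $f(x,\cdot)$ is $\mu$-strongly concave for all $x$ and $\mu\ge8\sqrt{\rho\epsilon}$, then Algorithm 1 returns an $\epsilon$-local minimax point after at most $192N_0+14$ oracle calls.

*Proof.* On $\mathcal R$ we have $f\ge\Phi-\epsilon^2/(2\mu)$. Hence $\Delta_\epsilon\le\Delta+\epsilon^{3/2}/(16\sqrt\rho)$. ∎

This bound is optimal. Carmon et al. [4, Theorem 2] show that every algorithm, even a randomized one, needs $\Omega(N_0)$ calls to find an $\epsilon$-stationary point of some function $F$ with $\rho$-Lipschitz Hessian and gap $\Delta$. Apply their result to $f(x,y)=F(x)-\frac\mu2\|y\|^2$.

### 3.2 Stochastic Learning

Let $f$ be the average of finitely many payoffs $f_i$. The stochastic analysis in [9] bounds the error in $H_{yy}^{-1}$, which brings in a factor $\mu^{-2}$. Theorem 3.1 never compares the estimated inverse with the true one, so this factor does not arise.

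**Corollary 3.3 (Stochastic RidgeTR).** In the setting of Corollary 3.2, suppose that $\|\nabla f_i-\nabla f\|\le\sigma_1$ and $\|\nabla^2f_i-H\|\le\sigma_2$ everywhere. Let $N=192N_0+14$ and $0<p<1$. At each step, form $\hat g$ and $\hat H$ from fresh uniform samples, drawn with replacement. Batches of sizes
$$O\Big(1+\frac{\sigma_1^2}{\epsilon^2}\log\frac Np\Big)\quad\text{and}\quad O\Big(1+\frac{\sigma_2^2}{\rho\epsilon}\log\frac{(d_1+d_2)N}p\Big),$$
respectively, suffice for Algorithm 1 to return an $\epsilon$-local minimax point within $N$ steps with probability at least $1-p$.

*Proof.* The tolerances in (3.1) are $\epsilon/160$ and $\sqrt{\rho\epsilon}/40$. Conditionally on the past, the vector and matrix Hoeffding inequalities [17, 18] show that each fails with probability at most $p/(2N)$. Take a union bound over the first $N$ steps. ∎

### 3.3 Preconditioning for an Ill-Conditioned Follower

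#### 3.3.1 Motivation

When $\mu\ll\sqrt{\rho\epsilon}$, one step can change $H_{yy}$ by much more than its smallest eigenvalue, so the tangent space is unreliable. We replace it with a subspace on which a regularized game is convex–concave throughout a large region.

Dividing $f$ by $\rho$ leaves $N_0$, $K$ and $L/\mu$ unchanged, so we describe the method for $\rho=1$. Set
$$\nu=\min\{\mu,\sqrt\epsilon/500\},\qquad\delta=(25\epsilon^2/\nu)^{1/3},\qquad\gamma=\nu\delta^2/10^4.$$
Here $\delta$ is the follower's radius and $\gamma$ is the decrease of $\Phi$ that we aim for. These choices give
$$\gamma\delta=\epsilon^2/400,\qquad10^8\le\delta^3/\gamma=O(K^{2/3}),\qquad1/\gamma=O(\epsilon^{-3/2}K^{1/6}).\tag{3.4}$$

At a center $z$, define
$$Q=|H(z)|+3\delta I,$$
where $|H|$ is the matrix absolute value, as in the saddle-free Newton method [8]. Then
$$-Q\preceq H(z+s)\preceq Q\qquad\text{whenever }\|s\|\le3\delta.\tag{3.5}$$

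Let $\mathcal T_Q=\{t:(Qt)_y=0\}$, the $Q$-orthogonal complement of $\mathcal V$. Its elements are FR steps computed with $Q$ in place of $H$. Put
$$\mathcal E=\{t\in\mathcal T_Q:\|t\|_Q^2\le\gamma\},\qquad\mathcal B=\{v\in\mathcal V:\|v\|\le\delta\},$$
$$F(t,v)=f(z+t+v)+\tfrac12\|t\|_Q^2.$$
Any vector with $\|s\|_Q^2\le32\gamma$ has length at most $\delta$. By (3.5), $F$ is convex–concave on $\mathcal E\times\mathcal B$.

The set $\mathcal E$ is much smaller than $\mathcal B$. This allows the local game to be solved at the accelerated rate of second-order *convex minimization*. The following lemma is proved in Appendix A.

**Lemma 3.4.** Let $\mathcal K$ be $\mathcal E$ or $\{0\}$. There is a deterministic procedure $\mathrm{Solve}(z,\mathcal K)$ that uses $O((\delta^3/\gamma)^{2/7})$ oracle calls and returns $(\bar t,\hat v)\in\mathcal K\times\mathcal B$ with
$$\max_{v\in\mathcal B}F(\bar t,v)-\min_{t\in\mathcal K}F(t,\hat v)\le\gamma.$$

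Write $\mathrm{Follow}(z)$ for the vector $\hat v$ returned when $\mathcal K=\{0\}$. By strong concavity,
$$\Big\|\mathrm{Follow}(z)-\operatorname*{argmax}_{v\in\mathcal B}f(z+v)\Big\|\le\sqrt{2\gamma/\nu}\le\delta/50.\tag{3.6}$$

**Algorithm 2 (Preconditioned RidgeTR).**

*Pretraining.* Set $v=\mathrm{Follow}(z)$ and $z\leftarrow z+v$. Repeat until $\|v\|\le\delta/2$.

*Main loop.*

1. Compute $(\bar t,\hat v)=\mathrm{Solve}(z,\mathcal E)$ and $g=\nabla f(z+\hat v)$.
2. If $g^\top Q^{-1}g\le32\gamma$, return $z+\hat v-\operatorname{sgn}(H(z))Q^{-1}g$.
3. For $\theta=1,\frac12,\frac14,\dots$, compute $v_\theta=\mathrm{Follow}(z+\theta\bar t)$, until $\|v_\theta\|\le\delta/2$.
4. Set $z\leftarrow z+\theta\bar t+v_\theta$ and go to step 1.

#### 3.3.2 Convergence Analysis

**Theorem 3.5 (Arbitrary strong concavity).** Let $f$ have $\rho$-Lipschitz Hessian and $L$-Lipschitz gradient, and let $f(x,\cdot)$ be $\mu$-strongly concave for all $x$. Algorithm 2 returns an $\epsilon$-stationary point after
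$$O\Big(\big(K^{4/21}+N_0K^{5/14}\big)\log(2L/\mu)\Big)$$
oracle calls.

*Proof.* Let $y^*(x)$ denote the best response.

*Step 1: the centers are near the ridge.* If $\|\mathrm{Follow}(z)\|\le\delta/2$, then by (3.6) the maximizer over $\mathcal B$ is interior. By concavity it is the global maximizer. Hence every center of the main loop satisfies $\|y-y^*(x)\|\le\delta/50$.

In each pretraining step but the last, the maximizer over $\mathcal B$ has length at least $0.48\delta$. Such a step raises $f$ by at least $\frac\nu2(0.48\delta)^2-\gamma\ge\gamma$. So pretraining takes at most $\Delta/\gamma+1$ steps.

*Step 2: the output is stationary.* Let $s=-\operatorname{sgn}(H(z))Q^{-1}g$ and $\ell=\|Q^{-1}g\|$. The stopping test gives
$$\|s\|\le\ell\le\sqrt{32\gamma/(3\delta)}\le\delta.$$
We have $g+H(z)s=g-|H(z)|Q^{-1}g=3\delta Q^{-1}g$. On the segment from $z+\hat v$ to the output, the Hessian is within $2\delta$ of $H(z)$. By (3.4),
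$$\|\nabla f(z+\hat v+s)\|\le5\delta\ell\le5\sqrt{32\gamma\delta/3}<\epsilon.$$

*Step 3: a failed test gives local descent.* Suppose $g^\top Q^{-1}g>32\gamma$. The subspaces $\mathcal T_Q$ and $\mathcal V$ are $Q$-orthogonal complements. So $g^\top Q^{-1}g$ is the sum of the squared dual norms of $g$ on these two subspaces. One of them therefore contains a vector $e$ with $\|e\|_Q^2=\gamma$ and $g^\top e\ge4\gamma$.

If $e\in\mathcal T_Q$, then (3.5) gives
$$F(-e,\hat v)\le f(z+\hat v)-4\gamma+\gamma\le\Phi(x)-3\gamma.$$
If $e\in\mathcal V$, it gives
$$\Phi(x)\ge f(z+\hat v+e)\ge F(0,\hat v)+3.5\gamma.$$
In both cases $\min_{\mathcal E}F(\cdot,\hat v)\le\Phi(x)-3\gamma$.

Define the convex function $p(\theta)=\max_{v\in\mathcal B}F(\theta\bar t,v)$ on $[0,1]$. Step 1 and Lemma 3.4 yield
$$p(0)=\Phi(x),\qquad p(1)\le\Phi(x)-2\gamma.$$

*Step 4: local descent decreases $\Phi$.* For the accepted $\theta$, the maximizer over $\mathcal B$ is global. So the new center satisfies $\Phi(x^+)\le p(\theta)$. If $\theta=1$, then $\Phi$ decreases by at least $2\gamma$.

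Otherwise $2\theta$ was rejected, and the maximizer $v^\circ$ defining $p(2\theta)$ has length at least $0.48\delta$. By Step 1 and strong concavity,
$$F(0,v^\circ)\le\Phi(x)-\tfrac\nu2(0.46\delta)^2\le\Phi(x)-2\gamma.$$
Convexity in $t$ gives
$$p(2\theta)\le(1-2\theta)F(0,v^\circ)+2\theta F(\bar t,v^\circ)\le\Phi(x)-2\gamma.$$
Hence $p(\theta)\le\frac12(p(0)+p(2\theta))\le\Phi(x)-\gamma$. The main loop therefore runs at most $\Delta/\gamma+1$ times.

*Step 5: the count.* The global maximizer of $v\mapsto f(z+\theta\bar t+v)$ on $\mathcal V$ lies within $L\theta\|\bar t\|/\mu\le L\theta\delta/\mu$ of its position at $\theta=0$. So every $\theta\le\mu/(4L)$ is accepted, and each iteration calls Solve $O(\log(2L/\mu))$ times.

By (3.4), each call to Solve costs $O(K^{4/21})$ oracle calls, and $\Delta/\gamma=O(N_0K^{1/6})$. Since $\frac16+\frac4{21}=\frac5{14}$, the bound follows. ∎

The next result allows $H_{yy}$ to be singular.

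**Corollary 3.6 (Concave follower).** Let $f$ have $\rho$-Lipschitz Hessian and $L$-Lipschitz gradient. Suppose that, for every $x$, the function $f(x,\cdot)$ is concave on $\mathbb R^{d_2}$ and has a maximizer within distance $D$ of $y_0$. For $\epsilon\le\rho D^2$, an $\epsilon$-stationary point can be found with
$$O\Big((\Delta+\epsilon D)\,\rho^{6/7}D^{5/7}\epsilon^{-13/7}\log(2+LD/\epsilon)\Big)$$
oracle calls.

*Proof.* Put $\mu=\epsilon/(1000D)$. Apply Theorem 3.5 with accuracy $\epsilon/2$ to $f-\frac\mu2\|y-y_0\|^2$. The regularized best responses lie within $D$ of $y_0$, and the regularized gap is at most $\Delta+\mu D^2/2$.

The assumption $\epsilon\le\rho D^2$ gives $\mu\le\sqrt{\rho\epsilon/2}/500$. Hence $\delta^3=25(\epsilon/2)^2/(\rho\mu)\le(19D)^3$. The $y$-part of the output lies within $3\delta$ of a regularized best response, so $\|y-y_0\|\le58D$. The gradient of the regularizer there is less than $\epsilon/2$.

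Finally substitute $K=\Theta(\rho D^2/\epsilon)$. The term $K^{4/21}$ is absorbed by the term containing $\epsilon D$. ∎

## 4. Hard Examples

We now show that a polynomial dependence on $K$ cannot be avoided.

**Theorem 4.1 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $\rho,\mu,\epsilon,\Delta>0$ satisfy $K\ge C$ and $N_0\ge C$. For every deterministic algorithm using the second-order oracle, there is a payoff $f$, in sufficiently high dimension, such that:

- the Hessian is $\rho$-Lipschitz and bounded by $CK^{5/28}\sqrt{\rho\epsilon}$;
- $f(x,\cdot)$ is $\mu$-strongly concave for every $x$;
- the starting point $z_0=0$ lies on the ridge and has gap at most $\Delta$;
- none of the first $cN_0K^{1/7}$ queries is $\epsilon$-stationary.

As usual, the output counts as a query. Running Algorithm 1 with accuracy $\min\{\epsilon,\mu^2/(64\rho)\}$ costs $O(1+N_0K^{3/2})$ calls. So, for $N_0\ge C$, the deterministic complexity is $\Theta(N_0)$ if and only if $K$ stays bounded.

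The construction combines gates in the style of [4] with a cubic chain in the style of [1]. Inserting follower chains between leader coordinates is due to [11, 22]. Those two papers bound $\nabla\Phi$, whereas we must also exclude approximate stationary points far from the ridge.

### 4.1 Construction

Fix the following scalar functions.

- $\alpha$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac14,\infty)$.
- $\vartheta$ is smooth and nondecreasing, equal to the identity on $[-1,2]$, and constant on each side outside $[-2,3]$.
- $\phi(s)=1/(1+e^{-s})$ and $w(s)=\int_0^{-s}\alpha$.
- $\chi$ is given by $\chi(0)=\chi'(0)=0$ and $\chi''(s)=\min\{|s|,1\}$.
- $\omega(s)=\chi(\operatorname{dist}(s,[0,1]))$.

Let $b=1+\sup|\alpha'''|+2\sup|\vartheta''|$. For an integer $n\ge2$ and an absolute constant $C_1\ge1$ chosen below, set
$$a=10\sqrt{2C_1}\,n^{5/4},\qquad R=5C_1a\sqrt n,\qquad\sigma(s)=\int_0^s\alpha(\xi)\,\alpha(R+1-\xi)\,d\xi.$$
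Then $0\le\sigma\le R+1$, and $\sigma'=1$ on $[\frac14,R]$.

The variables are $x_k$ and $y_{k,i}$, for $1\le k\le T$ and $1\le i\le n$. Write $Y_{k,i}=y_{k,i}/a$ and $Y_{0,n}=1$. Define
$$\begin{aligned}\bar f(x,y)=\sum_{k=1}^T\Big[&\,w(x_k)-\big(1-\vartheta(Y_{k,1})\big)\sigma(x_k)-\alpha(Y_{k-1,n})\phi(x_k)\\&-a^3\sum_{i<n}\chi(Y_{k,i}-Y_{k,i+1})-bR\,\omega(Y_{k,1})-b\,\chi(Y_{k,n})\Big].\end{aligned}$$
Let $f=\bar f-\frac{\bar\mu}2\|y\|^2$, where $0<\bar\mu\le1/(a^2n)$.

Informally, the slope in $x_k$ vanishes only after the follower raises the first link of chain $k$. Stationarity then forces the whole chain to rise, and its last link switches on the slope in $x_{k+1}$.

**Lemma 4.2.** The function $f$ is $\bar\mu$-strongly concave in $y$. Its Hessian has norm $O(a)$ and is $\rho_0$-Lipschitz for an absolute constant $\rho_0$. Moreover $y^*(0)=0$ and $\Phi(0)-\inf\Phi\le(2+b)T$.

*Proof.* On the support of $\vartheta''$ we have $\omega''=1$. Also $|\alpha''|\le b\chi''$. So the last two terms of $\bar f$ dominate the nonconcavity of the terms containing $\vartheta$ and $\alpha$, and $\bar f$ is concave in $y$.

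Each summand involves at most two variables, and each variable occurs in a bounded number of summands. Since $R=O(a^3)$, every summand has an $O(1)$-Lipschitz Hessian of norm $O(a)$. Splitting the summands into a bounded number of groups with disjoint variables gives the two smoothness claims.

Finally, $f(0,y)\le f(0,0)\le0$. Taking all $Y_{k,i}=1$ gives $\Phi(x)\ge-(1+\frac b6+\frac12)T$ for every $x$. ∎

**Lemma 4.3.** If $\|\nabla f(x,y)\|\le\frac16$, then $Y_{k,n}\ge\frac14$ for every $k$.

*Proof.* We use induction on $k$. Suppose $Y_{k-1,n}\ge\frac14$, and abbreviate $Y_i=Y_{k,i}$ and $M=\max_i|Y_i|$.

Set $F_0=F_n=0$, and $F_i=a^2\chi'(Y_i-Y_{i+1})$ for $0<i<n$. Then
$$\partial_{y_{k,i}}f=F_{i-1}-F_i-\bar\mu aY_i+\mathbf 1_{i=1}P/a-\mathbf 1_{i=n}E/a,$$
where
$$P=\vartheta'(Y_1)\sigma(x_k)-bR\,\omega'(Y_1),\qquad E=\mathbf 1_{k<T}\,\alpha'(Y_n)\phi(x_{k+1})+b\chi'(Y_n).$$
Here $|E|=O(1+M)$, with a constant independent of $C_1$. Also $\bar\mu an\le1$, and any sum of distinct partial derivatives in this block has absolute value at most $\sqrt n$. Summing over the indices greater than $i$, and then over all indices, gives
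$$|F_i|\le C_1\sqrt n\,(1+M),\qquad|P|\le C_1a\sqrt n\,(1+M).\tag{4.1}$$
This fixes the absolute constant $C_1$.

We have $|\chi'(s)|\ge\frac12\min\{s^2,|s|\}$ and $2C_1\sqrt n/a^2=(10n)^{-2}$. So (4.1) implies $|Y_i-Y_{i+1}|\le(1+M)/(10n)$. It follows that
$$1+M\le\tfrac{10}9(1+|Y_1|),\qquad|Y_n-Y_1|\le\tfrac19(1+|Y_1|).\tag{4.2}$$
If $Y_1>\frac12$, then (4.2) gives $Y_n>\frac13$, as required. It remains to exclude $Y_1\le\frac12$.

*Case $x_k\le R$.* We have
$$-\partial_{x_k}f=\alpha(-x_k)+(1-\vartheta(Y_1))\sigma'(x_k)+\phi'(x_k),$$
and all three terms are nonnegative. The first equals $1$ for $x_k\le-\frac14$. The second is at least $\frac12$ on $[\frac14,R]$. The third exceeds $\frac16$ on $[-\frac14,\frac14]$. This contradicts $\|\nabla f\|\le\frac16$.

*Case $x_k>R$.* If $-1\le Y_1\le\frac12$, then $P\ge R-\frac14$. If $Y_1<-1$, then $P\ge bR|Y_1|/2$. In both cases
$$P\ge\tfrac14R(1+|Y_1|)=\tfrac54C_1a\sqrt n\,(1+|Y_1|),$$
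which contradicts (4.1) and (4.2). ∎

### 4.2 Proof of Theorem 4.1

Order the $N=T(n+1)$ coordinates as $x_1,y_{1,1},\dots,y_{1,n},x_2,\dots$. Each summand of $\bar f$ involves one coordinate or two consecutive ones. Apart from $-\phi(x_1)$, each vanishes together with its first and second derivatives when all its arguments are zero. Therefore, if coordinates $j,j+1,\dots,N$ vanish, then no summand involving a coordinate after the $j$th contributes to the oracle's answer.

Consider
$$f_{U,V}(x,y)=\bar f(U^\top x,V^\top y)-\tfrac{\bar\mu}2\|y\|^2$$
on $\mathbb R^{2N}\times\mathbb R^{2N}$, where $U$ and $V$ have orthonormal columns. This function inherits Lemma 4.2, and $\|\nabla f_{U,V}(x,y)\|\ge\|\nabla f(U^\top x,V^\top y)\|$.

We choose the columns as the algorithm runs. After query $j$, choose the column for coordinate $j$ in the corresponding player's space. Take it orthogonal to the earlier columns and to that player's parts of the first $j$ queries.

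All later columns will also be orthogonal to query $j$. The answer to this query thus depends only on the first $j$ columns, so the construction is consistent. Each of the first $N$ queries has $Y_{T,n}=0$. By Lemma 4.3, each has gradient norm greater than $\frac16$.

Now rescale to $6\epsilon s\,f_{U,V}(z/s)$, with $s=\sqrt{6\rho_0\epsilon/\rho}$. The Hessian becomes $\rho$-Lipschitz, and the gradient threshold becomes $\epsilon$. To obtain $\mu$-strong concavity, take $\bar\mu=\mu s/(6\epsilon)=\Theta(K^{-1/2})$.

Since $a^2n=200C_1n^{7/2}$, the largest admissible $n$ is $\Theta(K^{1/7})$. This gives $a=\Theta(K^{5/28})$, and hence the bound on the Hessian. Finally, $T=\lfloor\Delta/(6\epsilon s(2+b))\rfloor=\Theta(N_0)$ keeps the gap at most $\Delta$. Therefore $N=\Omega(N_0K^{1/7})$. ∎

## 5. Conclusion

For unconstrained strongly concave games with Lipschitz Hessian, the Newton correction of HessianFR removes the condition number globally once $\mu\ge8\sqrt{\rho\epsilon}$. The step must be measured along the ridge, and accuracy by the joint gradient. When $\mu$ is much smaller, no deterministic second-order method can do the same. Preconditioning still gives the rate $\tilde O(\epsilon^{-13/7})$ for a concave follower with bounded best responses.

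Three questions remain open:

- the exact exponent of $K$, which lies between $1/7$ and $5/14$;
- a second-order optimality guarantee at the rate of Theorem 3.5;
- the extension to constrained followers.

## Appendix A. Proof of Lemma 3.4

The procedure is Monteiro–Svaiter acceleration [14], with the damping device of Carmon et al. [5]. We apply it to the convex function
$$\varphi(v)=-\min_{t\in\mathcal K}F(t,v)\qquad(v\in\mathcal B).$$
This function need not have a Lipschitz Hessian, so we give a direct proof.

Put
$$n=(\delta^3/\gamma)^{2/7},\qquad\beta=\delta^2/n,\qquad h=\sqrt{\gamma/(3\delta)}.$$
Every $t\in\mathcal K$ has $\|t\|\le h$. From $\delta^3/\gamma\ge10^8$ we obtain
$$h^3\le\gamma/(200n).\tag{A.1}$$

**The procedure.** Start with $A_0=0$, $v_0=0$ and $\psi_0(v)=\frac12\|v\|^2$. While $A_k<\delta^2/\gamma=n^3\beta^{-1/2}$, do the following.

1. Let $A'>A_k$ solve $A'-A_k=\beta^{-1/6}A'^{2/3}$. Set $a'=A'-A_k$ and $\lambda'=(\beta/A')^{1/3}$, so that $\lambda'a'^2=A'$.
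2. Let $w_k$ minimize $\psi_k$ on $\mathcal B$, and set $\bar v=(A_kv_k+a'w_k)/A'$.
3. Query the quadratic Taylor model $q$ of $F$ at $(0,\bar v)$. Let $(t^+,v^+)$ be a saddle point on $\mathcal K\times\mathcal B$ of the convex–concave function
$$q(t,v)-\tfrac{\lambda'}2\|v-\bar v\|^2-\tfrac83\|v-\bar v\|^3.$$
Put $e=\|v^+-\bar v\|$ and $\lambda=\lambda'+8e$.
4. Set $\xi=\nabla_vq(t^+,v^+)-\lambda(v^+-\bar v)$. Query $F$ at $(t^+,v^+)$, and define
$$G=\xi-\nabla_vF(t^+,v^+),\qquad\ell(v)=-F(t^+,v^+)+G^\top(v-v^+).$$
5. With $\theta=\lambda'/\lambda$ and $a=\theta a'$, set
$$A_{k+1}=A_k+a,\qquad\psi_{k+1}=\psi_k+a\ell,\qquad v_{k+1}=\frac{(1-\theta)A_kv_k+\theta A'v^+}{A_{k+1}}.$$

Let $\bar t_k$ be the average of the first $k$ points $t^+$, with weights $a$. On termination return $(\bar t_k,v_k)$.

**One step.** The equation in step 1 gives $A'^{1/3}\le A_k^{1/3}+\beta^{-1/6}$, so $A'\le8\delta^2/\gamma$. By (A.1), $\lambda'^3\ge\gamma/(8n)\ge h^3$. Hence $\lambda\ge h+e$.

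The vector $\xi$ lies in the normal cone of $\mathcal B$ at $v^+$. Concavity in $v$ therefore gives
$$\ell(v)\le-F(t^+,v)\le\varphi(v)\qquad(v\in\mathcal B).\tag{A.2}$$
Since $t^+$ minimizes $q(\cdot,v^+)$, the Taylor bounds give
$$\varphi(v^+)\le-F(t^+,v^+)+\tfrac13(h+e)^3,\qquad\|G+\lambda(v^+-\bar v)\|\le\tfrac12(h+e)^2.$$
Completing the square, we obtain
$$\begin{aligned}\ell(\bar v)-\frac{\|G\|^2}{2\lambda}&=-F(t^+,v^+)+\frac{\lambda e^2}2-\frac{\|G+\lambda(v^+-\bar v)\|^2}{2\lambda}\\&\ge\varphi(v^+)+\frac{\lambda e^2}2-\frac{(h+e)^3}2\\&\ge\varphi(v^+)+\frac{\lambda e^2}4-2h^3.\end{aligned}\tag{A.3}$$
The last line uses $(h+e)^3\le4h^3+4e^3$ and $\lambda\ge8e$.

**The potential.** Write $\psi_k^*=\psi_k(w_k)$. Strong convexity of $\psi_k$ gives
$$\psi_{k+1}^*\ge\psi_k^*+a\ell(w_k)-\tfrac12a^2\|G\|^2.$$
We have $a\ell(w_k)=\theta A'\ell(\bar v)-\theta A_k\ell(v_k)$ and $a^2=\theta A'/\lambda$. By (A.2) and (A.3),
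$$\psi_{k+1}^*\ge\psi_k^*-\theta A_k\varphi(v_k)+\theta A'\big(\varphi(v^+)+\tfrac14\lambda e^2-2h^3\big).$$
Since $A_{k+1}=(1-\theta)A_k+\theta A'$, convexity of $\varphi$ yields
$$\psi_{k+1}^*-A_{k+1}\varphi(v_{k+1})\ge\psi_k^*-A_k\varphi(v_k)+\tfrac14A'\lambda'e^2-2A_{k+1}h^3.$$
On the other hand, (A.2) and convexity of $F$ in $t$ give
$$\psi_k^*\le\tfrac12\delta^2-A_k\max_{\mathcal B}F(\bar t_k,\cdot).$$
Let $\mathrm{gap}_k=\max_{\mathcal B}F(\bar t_k,\cdot)+\varphi(v_k)$, which is nonnegative. Summing over the first $k$ steps gives
$$A_k\,\mathrm{gap}_k+\tfrac14\sum A'\lambda'e^2\le\tfrac12\delta^2+2kA_kh^3.\tag{A.4}$$

**The count.** Fix $k$ with $A_k<\delta^2/\gamma$, and divide the first $k$ steps into two kinds.

A step with $e\le\lambda'$ has $\theta\ge1/9$. It raises $A^{1/3}$ by at least $a/(3A'^{2/3})\ge\beta^{-1/6}/27$. There are at most $27n$ such steps.

A step with $e>\lambda'$ has $A'\lambda'e^2\ge\beta$. By (A.4) and (A.1), there are at most $2n+k/25$ such steps.

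Thus $k\le31n$, and the procedure stops within $32n$ steps, each using two oracle calls. At termination, (A.4) and (A.1) give
$$\mathrm{gap}_k\le\gamma/2+64nh^3<\gamma.\qquad∎$$
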